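# Sublinear Algorithms for Hereditary Properties at Every Density via Sparse-Dense Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give constant-query testers for broad families of hereditary graph properties at all densities. The input is an $n$-vertex graph of maximum degree at most $d$, accessed by neighbor and pair queries. It is far from a property if more than $\varepsilon dn$ pairs must be changed. With a number of queries independent of both $n$ and $d$, we obtain the following:

- Every hereditary property whose bounded-degree members are hyperfinite is testable. This includes every hereditary property that excludes an induced minor, such as being a chordal, interval, disk or string graph.
- Induced $H$-freeness is testable if and only if $H$ is a forest.

The second result rests on an induced removal lemma for trees that assumes neither density nor pseudorandomness. We prove it through a **sparse-dense decomposition** whose dense parts may overlap. For properties that also exclude a star and are closed under disjoint unions, such as being claw-free or a unit disk graph, random edge samples remove the need for a degree bound.

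## 1 Introduction

Correlation clustering asks for the fewest edge changes that turn a graph into a disjoint union of cliques, that is, into a graph with no induced three-vertex path. Assadi and Wang [AW22] approximate it within a constant factor in $\widetilde O(n)$ time, whatever the density of the input. Their tool is a sparse-dense decomposition, and they call for further study of such decompositions outside graph coloring.

For other target classes, general theorems cover the two extreme densities. In dense graphs, every hereditary property is testable with constantly many queries [AFKS00, AS08]. In bounded-degree graphs, every minor-closed property, and indeed every hyperfinite property, is testable [BSS10, HKNO09, NS13]. The first theory says nothing about graphs with $o(n^2)$ edges, and the bounds of the second grow with the degree. In between, even triangle-freeness needs polynomially many queries [AKKR08]. This leads to the following question:

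> *Which hereditary properties, besides being a disjoint union of cliques, can be handled by sampling at every density?*

### 1.1 Our Contributions

Call a property *testable at every density* if it has a tester whose query complexity depends on neither the number of vertices nor the degree bound (Section 2.2). Our first result says that a condition on the bounded-degree members of a class suffices. A class is *hyperfinite in bounded degree* if, for each fixed degree bound, its members break into bounded pieces after deleting an arbitrarily small number of edges per vertex.

**Theorem 1.** *Every hereditary property that is hyperfinite in bounded degree is testable at every density. Moreover, on inputs promised to have such a property, every hereditary property is testable at every density with one-sided error.*

By recursive separation [LT80], the hypothesis holds whenever the bounded-degree members have separators of size $O(n^{1-c})$ for some $c>0$. Theorem 1 therefore covers every hereditary class that excludes an induced minor [KL24]. Examples are chordal, interval, circle, disk and string graphs, cographs, and $P_t$-free graphs. It also covers even-hole-free graphs [ACV22] and intersection graphs of balls in any fixed dimension [MTTV97].

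Our second result settles the case of one forbidden induced subgraph. Here the class may contain expanders, as claw-free graphs do.

**Theorem 2.** *Induced $H$-freeness is testable at every density if and only if $H$ is a forest. The testers have one-sided error and exist for every finite family of forests.*

Its combinatorial core is a removal lemma.

**Theorem 3.** *For every finite family $\mathcal T$ of trees and every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all $n$ and $d$. Suppose an $n$-vertex graph of maximum degree at most $d$ has at most $\delta nd^{|T|-1}$ induced copies of each $T\in\mathcal T$. Then it can be made induced $\mathcal T$-free by changing at most $\varepsilon dn$ pairs.*

The decomposition of [AW22] adapts to individual degrees and needs no degree bound. We obtain the same for properties that, like theirs, exclude a star.

**Theorem 4.** *Let $\mathcal P$ be a hereditary property that is closed under disjoint unions and excludes some star. Suppose it is hyperfinite in bounded degree, or is defined by finitely many forbidden induced trees. Then $\mathcal P$ is testable in general graphs with constantly many degree, neighbor, pair and random-edge queries.*

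The assumption about stars cannot be dropped: the conclusion fails for $P_5$-free graphs (Proposition A.2). Our constants are very large, and some are obtained by compactness. Also, unlike the guarantee of [AW22], ours are additive.

### 1.2 Our Techniques

Disjoint almost-cliques cannot describe the graphs we must handle. In a line graph, for example, each vertex lies in two cliques that may be otherwise unrelated. We use the following structure instead.

> **A sparse-dense decomposition with overlaps (informal).** Every graph of maximum degree $d$ has a family of *cells* of size at most $d$, with each vertex in boundedly many cells and any two cells almost disjoint. Apart from $\varepsilon dn$ exceptions, the edges are of two kinds:
> - *Dense edges* lie inside cells or follow a bounded-degree graph on the cells.
> - *Sparse edges* have negligible density between any two sets of size $d$.

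For Theorem 3, we split each vertex into one copy per cell and repair the split graph by a regularity argument. An induced tree that survives the repair consists of pieces, each of which has many copies in the original graph. Since a tree has no cycles, these copies can be glued together independently. Sparsity and near-disjointness then show that almost no gluing creates an unwanted edge.

For Theorem 1, we keep each vertex with probability $D/d$, for a constant $D$. The sample has essentially bounded degree and inherits the property, so it breaks into small pieces. We show that any such partition lifts to a partition of the whole graph into pieces of size $O(d)$. The important point is that $D$ does not depend on the size of the pieces. The theory of dense graphs then applies inside each piece.

### 1.3 Related Work

Testing with both neighbor and pair queries goes back to [KKR04]. For unbounded degrees, general constant-query results have mostly concerned sparse inputs, such as planar graphs [CS19] and graphs of bounded degeneracy [LLNR26]. Induced subgraphs are treated for outerplanar inputs in [PY26]. Sparse removal lemmas usually assume a pseudorandom host graph [CFZ14]. Our normalization of subgraph counts is that of Frenkel [Fre18].

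Several of our ingredients are borrowed. Removing dense spots until a nowhere dense graph remains is part of the sparse decomposition of [HKP+17]. The representatives in Lemma 4.1 follow [AFKS00]. Vertex sampling at a rate of roughly $1/d$ appears in [FS02, BHHS11, AW22]. The peeling rule in Lemma 5.2 is a variant of the local partitioning of [HKNO09].

## 2 Preliminaries

**Graph notation.** Unless stated otherwise, $G=(V,E)$ has $n$ vertices and maximum degree at most $d$, and $0<\varepsilon\le1$. A property is *hereditary* if it is closed under deleting vertices. "$\mathcal F$-free" always refers to induced subgraphs. We write $|F|$ for the number of vertices of $F$, and $\mathrm{ind}(F,G)$ for the number of labeled induced copies of $F$ in $G$. For connected $F$, put
$$t(F,G)=\frac{\mathrm{ind}(F,G)}{nd^{|F|-1}}\in[0,1].$$

**Standard tools.** We use the infinite induced removal lemma and Janson's inequality.

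**Proposition 2.1** ([AS08]). *For every family $\mathcal F$ of graphs and $\varepsilon>0$ there are $h$ and $\delta>0$ with the following property. If an $N$-vertex graph cannot be made $\mathcal F$-free by changing at most $\varepsilon N^2$ pairs, then it has at least $\delta N^{|F|}$ induced copies of some $F\in\mathcal F$ with $|F|\le h$.*

The usual statement assumes that $N$ is large. For bounded $N$ one copy suffices, after adjusting $h$ and $\delta$.

**Proposition 2.2** ([Jan90]). *Let $B\subseteq E$, and let $S$ contain each vertex independently with probability $p\ge1/d$. Then $S$ spans at most $p^2|B|/2$ edges of $B$ with probability at most $\exp(-p|B|/(24d))$.*

This is the lower-tail bound $\exp(-\mu^2/(8\bar\Delta))$ with $\mu=p^2|B|$ and $\bar\Delta\le(1+2dp)\mu$.

### 2.1 Problem Definition

The graph $G$ is *$\varepsilon$-far* from $\mathcal P$ if it differs in more than $\varepsilon dn$ pairs from every graph on $V$ in $\mathcal P$. The latter graph need not obey the degree bound.

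A hereditary $\mathcal P$ is *hyperfinite in bounded degree* if for all $\Delta$ and $\eta>0$ there is $k(\Delta,\eta)$ with the following property. Every $N$-vertex member of $\mathcal P$ of maximum degree at most $\Delta$ can be partitioned into connected sets of size at most $k(\Delta,\eta)$, with at most $\eta N$ edges between different sets.

An *$(\varepsilon,k)$-partition* of $G$ is a partition of $V$ into parts of size at most $kd$, with at most $\varepsilon dn$ edges between different parts.

### 2.2 Sublinear Algorithms Models

**Graphs with a degree bound.** The algorithm knows $n$ and $d\le n$. Each vertex has $d$ slots. Each neighbor occupies one slot, and the other slots are empty. A *neighbor query* reads a slot, and a *pair query* asks whether two vertices are adjacent.

A tester accepts members of $\mathcal P$ and rejects $\varepsilon$-far graphs, each with probability at least $2/3$. It is *one-sided* if it never rejects a member. The property is *testable at every density* if for each $\varepsilon$ it has a tester whose number of queries is bounded independently of $n$ and $d$. The cases $d=n$ and $d=O(1)$ give the dense and bounded-degree models. Among the lemmas below, only Lemma 6.2 assumes $d\le n$.

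**General graphs.** There is no degree bound. The algorithm may also query degrees and draw uniformly random edges. A graph with $m$ edges is $\varepsilon$-far if more than $\varepsilon m$ changes are needed.

## 3 A Sparse-Dense Decomposition with Overlaps

**Theorem 5.** *For every $\varepsilon>0$ and non-increasing $f:\mathbb N\to(0,1)$ there is $K_0$ such that the following holds. For every $G$ there are an integer $K\le K_0$, a family of vertex sets called cells, a graph $\Gamma$ on the cells, and a partition of $E$ into dense, sparse and leftover edges. With $\beta=f(K)$, they satisfy:*

- **(D1)** *Each cell has at most $d$ vertices, each vertex lies in at most $K$ cells, and distinct cells share at most $\beta d$ vertices.*
- **(D2)** *$\Gamma$ has maximum degree at most $K$. Each dense edge $uv$ has $u\in A$ and $v\in B$ for some cells $A,B$ that are equal or adjacent in $\Gamma$.*
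- **(D3)** *If $|X|,|Y|\le d$, then at most $\beta d^2$ pairs in $X\times Y$ are sparse edges.*
- **(D4)** *There are at most $\varepsilon dn$ leftover edges.*

We first show how to make overlapping sets almost disjoint.

**Lemma 3.1.** *For all $k,\varepsilon,f$ there is $K_1(k,\varepsilon,f)$ with the following property. Let $\mathcal S$ be an indexed family of vertex sets of size at most $d$, with each vertex in at most $k$ of them. Then there are $K\le K_1$, at most $\varepsilon n$ exceptional vertices, and cells satisfying (D1), such that:*

1. *Each cell $A$ has a label $I(A)\subseteq\mathcal S$ of size at most $k$.*
2. *Each $X\in\mathcal S$ occurs in the labels of at most $K/k$ cells, and these cells cover the non-exceptional vertices of $X$.*

*Proof.* Let $O_\alpha$ be the graph on $\mathcal S$ that joins two members sharing more than $\alpha d$ vertices. Its maximum degree is at most $k/\alpha$. Let $O_\alpha(v)$ be its subgraph induced by the members containing $v$. Define
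$$K(\alpha)=k\cdot2^{\lceil(k/\alpha+1)^k\rceil},\qquad \alpha_0=1,\qquad \alpha_{l+1}=\min\{\alpha_l,f(K(\alpha_l))\}.$$
As $l$ grows, $O_{\alpha_l}(v)$ only gains edges, so it changes at most $k^2$ times. Hence for some $l<\lceil k^2/\varepsilon\rceil$, at most $\varepsilon n$ vertices have $O_{\alpha_l}(v)\ne O_{\alpha_{l+1}}(v)$. Call these exceptional, and put $K=K(\alpha_l)$.

For $I\subseteq\mathcal S$, let $A_I$ consist of the non-exceptional $v$ for which $I$ is a connected component of $O_{\alpha_l}(v)$. The cells are the nonempty sets $A_I$, with label $I$. They have size at most $d$, each vertex lies in at most $k$ of them, and the covering claim is immediate. A label containing $X$ is a subset of the radius-$k$ ball around $X$ in $O_{\alpha_l}$, so there are at most $K/k$ such labels.

Finally, suppose $v\in A_I\cap A_J$ with $I\ne J$, and take $X\in I$ and $Y\in J$. These are non-adjacent in $O_{\alpha_l}(v)=O_{\alpha_{l+1}}(v)$. Thus $|A_I\cap A_J|\le|X\cap Y|\le\alpha_{l+1}d\le f(K)d$. ∎

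*Proof of Theorem 5.* Repeatedly choose sets $X,Y$ of size at most $d$ with the most remaining edges between them, and remove those edges. Call $(X,Y)$ a *spot*, the two sets its *sides*, and the number of removed edges its *weight*. The weights are non-increasing and sum to at most $dn/2$.

Put $\varepsilon'=\varepsilon/3$ and define
$$\theta_0=1,\qquad k_i=\lceil1/(\varepsilon'\theta_i)\rceil,\qquad \theta_{i+1}=\tfrac12\min\{\theta_i,f(K_1(k_i,\varepsilon',f))\}.$$
For some $i<\lceil1/\varepsilon'\rceil$, the spots with weight in $[\theta_{i+1}d^2,\theta_id^2)$ have total weight at most $\varepsilon'dn$. Their edges are leftover.

Call the spots of weight at least $\theta_id^2$ *heavy*. Their sides have total size at most $n/\theta_i$, so at most $\varepsilon'n$ vertices lie in more than $k_i$ of these sides. Remove such vertices from the sides, and apply Lemma 3.1 to the sides with parameters $k_i,\varepsilon',f$. Join two cells in $\Gamma$ if their labels contain opposite sides of a heavy spot. The degrees in $\Gamma$ are at most $k_i\cdot K/k_i=K$.

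An edge of a heavy spot is leftover if it touches a removed or exceptional vertex, and dense otherwise. This gives (D1), (D2) and (D4).

The remaining edges are sparse. By the greedy rule, fewer than $\theta_{i+1}d^2$ of them run between any two sets of size at most $d$. They account for at most $2\theta_{i+1}d^2\le f(K)d^2$ ordered pairs, which gives (D3). ∎

## 4 Removing Induced Trees via the Sparse-Dense Decomposition

We prove Theorem 3 in three parts. The first handles disjoint cells, the second glues pieces together, and the third edits the graph.

### Part I: Disjoint Cells

A *$(K,c)$-system* consists of:

- a graph $Q$ of maximum degree at most $Kd$ on $N$ vertices, called *ports*;
- a coloring of the ports with $c$ colors;
- a partition of the ports into cells of size at most $d$, and a graph $\Gamma$ of maximum degree at most $K$ on the cells.

The *span* of two ports, or of two subsets of cells, is the distance in $\Gamma$ between their cells. Edges of $Q$ may have any span, including $\infty$.

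**Lemma 4.1.** *For all $K,c$, $h\ge2$ and $\varepsilon>0$ there are $r$ and $\delta\in(0,1)$ such that, if $d\ge1/\delta$, every $(K,c)$-system has a graph $Q'$ on a subset of its ports with these properties:*

- **(C1)** *Every edge of $Q'$ has span at most $r$.*
- **(C2)** *At most $\varepsilon dN$ edges of $Q$ of span at most $1$ are missing from $Q'$, and at most $\varepsilon dN$ edges of $Q'$ are not in $Q$.*
- **(C3)** *Suppose distinct ports $x_1,\dots,x_g$, with $g\le h$, induce a connected subgraph of $Q'$. Then at least $\delta d^g$ tuples $(y_1,\dots,y_g)$ of distinct ports induce the same labeled graph in $Q$, with each $y_a$ in the cell of $x_a$ and of the same color.*

*Proof.* Put $\xi=\varepsilon/(15K)$ and $\kappa=4^{-h^2-1}$. A *refinement* is a partition of the ports into monochromatic parts, each inside a cell. Its *order* is the largest number of parts in one cell.

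Let $e(U,W)$ count the adjacent pairs in $U\times W$, and let $\rho(U,W)=e(U,W)/(|U||W|)$. The pair $(U,W)$ is *$\gamma$-regular* if
$$\big|e(U',W')-\rho(U,W)|U'||W'|\big|\le\gamma|U||W|\quad\text{for all }U'\subseteq U,\ W'\subseteq W.$$
The *energy* of a refinement is $\sum|U||W|\rho(U,W)^2$, summed over all ordered pairs of parts. It lies in $[0,KdN]$ and never decreases under refining.

**Regularization.** Given $R$ and $\gamma$, a refinement of order $M$ can be refined until the pairs of span at most $R$ that are not $\gamma$-regular satisfy $\sum|U||W|\le\gamma dN$. Indeed, while this fails, split every part along witnesses of irregularity for all such pairs involving it. By Cauchy–Schwarz, each such pair gains energy at least $\gamma^2|U||W|$. So there are at most $K/\gamma^3$ rounds. Only $(K+1)^R$ cells lie within distance $R$ of a cell, so the final order is bounded in terms of $M,K,R,\gamma$.

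**Two refinements.** Start with a refinement $\mathcal R_0$ of order at most $M_0=c\lceil2/\xi\rceil$ whose parts have size at most $\xi d$. Given $\mathcal R_i$ of order at most $M_i$, set
$$\mu_i=\xi/M_i,\qquad \gamma_i=\min\{\xi\mu_i,\ \kappa^h\xi^{h^2}/(2h^2)\}.$$
The intervals $(h^l,h^{l+1}]$ are disjoint. So for some $1\le r_i\le h^{\lceil K/(\xi\mu_i)\rceil}$, at most $\xi\mu_idN$ ordered adjacent pairs have span in $(r_i,hr_i]$. Obtain $\mathcal R_{i+1}$ by regularizing with $R=hr_i$ and $\gamma=\gamma_i$. Its order is at most a number $M_{i+1}$ that depends only on $i,K,c,h,\varepsilon$.

For some $i<\lceil K/\xi^2\rceil$, the energy grows by at most $\xi^2dN$ in this step. Fix this $i$. From now on, "part" means a part of $\mathcal R_i$. Independently for each part $U$, pick a uniformly random port of $U$, and let $U^*$ be the member of $\mathcal R_{i+1}$ containing it. For $U\ne W$, write $\rho=\rho(U,W)$ and $\rho^*=\rho(U^*,W^*)$. Then $\mathbb E\rho^*=\rho$, and
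$$\sum_{U\ne W}|U||W|\,\mathbb E(\rho^*-\rho)^2\le\xi^2dN.\tag{1}$$

**The graph $Q'$.** Call a part *large* if it has at least $\mu_id$ ports. Discard $U$ if any of the following holds:

- (a) $U$ is not large;
- (b) $|U^*|<\xi|U|/M_{i+1}$;
- (c) $(U^*,W^*)$ is not $\gamma_i$-regular for some large $W\ne U$ at span at most $hr_i$;
- (d) $\rho^*>1/2$ for some large $W$ at span in $(r_i,hr_i]$.

Between two remaining parts at span at most $r_i$, put no edges if $\rho^*<\xi$, all edges if $\rho^*>1-\xi$, and the edges of $Q$ otherwise. Put no edges at larger span. This gives (C1), with $r$ the largest possible value of $r_i$.

It remains to define $Q'$ inside a remaining part $U$. Since $d$ is large, $|U^*|\ge4^h$. Every $4^h$ ports contain a clique or an independent set of size $h$, so at least a $4^{-h^2}$ fraction of the $h$-subsets of $U^*$ are of one of these two kinds. Hence, for one of the kinds, $h$ independent uniform ports of $U^*$ are distinct and form a set of that kind with probability at least $\kappa$. Make $U$ a clique or an independent set accordingly.

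**Proof of (C2).** We bound the expected number of changes.

- *Rule (a).* Each port has at most $(K+1)M_i\mu_id$ neighbors at span at most $1$ in parts that are not large. The loss is at most $2K\xi dN$.
- *Rules (b)–(d).* Rule (b) discards at most $\xi N$ ports in expectation. For (c) and (d), use a union bound over $W$ and the inequality $|U|\le|U||W|/(\mu_id)$. This gives at most $\gamma_iN/\mu_i\le\xi N$ ports for (c). Since $\Pr(\rho^*>1/2)\le2\rho$, it gives at most $2\xi N$ ports for (d). The loss is at most $4K\xi dN$.
- *Inside parts.* At most $\xi dN$ pairs change.
- *Emptied pairs of span at most $1$.* Here $\rho\le\xi+|\rho^*-\rho|$. The pairs of span at most $1$ have $\sum|U||W|\le2KdN$. By (1) and Cauchy–Schwarz, the loss is at most $4K\xi dN$.
- *Completed pairs.* Here $1-\rho\le\xi+|\rho^*-\rho|$ and $\rho^*>1/2$. Since $\sum|U||W|\Pr(\rho^*>1/2)\le2KdN$, the same calculation gives at most $4K\xi dN$ added edges.

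The total is at most $15K\xi dN=\varepsilon dN$. Fix an outcome within this bound.

**Proof of (C3).** The parts containing $x_1,\dots,x_g$ are pairwise at span at most $hr_i$. By (c), the representatives of any two of them form a regular pair. Suppose $x_a$ and $x_b$ lie in different parts. If they are adjacent in $Q'$, then $\rho^*\ge\xi$. If not, then $1-\rho^*\ge\xi$, either by construction or by (d).

Choose each $y_a$ independently and uniformly from the representative of the part of $x_a$. The indicator that the tuple has the required form is a product. It has one factor for each part, and one for each pair $a,b$ in different parts.

Replace the pair factors one at a time by their means, which are $\rho^*$ or $1-\rho^*$. When all variables except $y_a,y_b$ are fixed, the other factors form a $[0,1]$-valued function of $y_a$ times one of $y_b$. By regularity, each replacement changes the expectation by at most $\gamma_i$. The success probability is therefore at least
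$$\kappa^h\xi^{h^2}-h^2\gamma_i\ge\kappa^h\xi^{h^2}/2.$$
Each representative has at least $\xi\mu_id/M_{i+1}$ ports. Since $i$ is bounded, (C3) follows for a suitable $\delta$. ∎

### Part II: Gluing Pieces

Fix a decomposition of $G$ as in Theorem 5, and integers $h,r$. A *port* of a vertex $v$ is a pair $(v,A)$, where $A$ is a cell containing $v$. We regard this port as belonging to the cell $A$. Let $Q$ join $(u,A)$ and $(v,B)$ whenever $uv\in E$, whatever the kind of that edge. Then $Q$ has $N\le Kn$ ports and maximum degree at most $Kd$.

A *pattern* is a tree $T$ with $2\le|T|\le h$ whose edges are partitioned into subtrees, called *pieces*. Each piece is declared dense or sparse, and a sparse piece is a single edge. A *pseudo-copy* of the pattern consists of a map $\psi:V(T)\to V$ and, for each dense piece $F$ and vertex $x\in F$, a port $\psi_F(x)$ of $\psi(x)$. We require:

- **(P1)** Sparse pieces are mapped to sparse edges.
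- **(P2)** Each $\psi_F$ is an induced embedding of $F$ in $Q$ whose edges have span at most $r$.
- **(P3)** If $x$ lies in distinct dense pieces $F,F'$, then $\psi_F(x)\ne\psi_{F'}(x)$.

Nothing is required of non-edges between different pieces. The next lemma shows that few pseudo-copies violate them.

**Lemma 4.2.** *A pattern with tree $T$ has at most*
$$K^{2h}\Big(t(T,G)+h^2/d+h^2K^2(K+1)^{2r}\beta\Big)\,nd^{|T|-1}$$
*pseudo-copies.*

*Proof.* Each $\psi$ is a homomorphism and belongs to at most $K^{2h}$ pseudo-copies. At most $h^2nd^{|T|-2}$ homomorphisms are not injective. It remains to count the maps $\psi$ with $\psi(x)\psi(y)\in E$ for a fixed non-adjacent pair $x,y$ of $T$.

The path from $x$ to $y$ has $\ell\ge2$ edges. Together with $xy$ it forms a cycle, which $\psi$ maps homomorphically into $G$. By (P2), $x$ and $y$ do not share a dense piece. So one of two cases holds.

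*The path contains a sparse piece.* Delete both ends of that piece from the cycle. The remaining path has at most $nd^{\ell-2}$ images. The sparse edge must now run between two known neighborhoods, so (D3) leaves at most $\beta d^2$ choices for it.

*The path passes from one dense piece to another at a vertex $z$.* Delete $z$ from the cycle. The remaining path has at most $nd^{\ell-1}$ images. Each of the two cells used at $z$ is within distance $r$ of a cell containing a known vertex. So there are at most $K^2(K+1)^{2r}$ choices for these two cells. They are distinct by (P3), and (D1) leaves at most $\beta d$ choices for $\psi(z)$.

In both cases the cycle has at most $K^2(K+1)^{2r}\beta\,nd^\ell$ images. Each other vertex of $T$ then has at most $d$ choices. ∎

### Part III: Editing the Graph

*Proof of Theorem 3.* We may assume that every tree in $\mathcal T$ has between $2$ and $h$ vertices. We make at most $6\varepsilon dn$ changes, which suffices after rescaling $\varepsilon$.

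A *branch* is a pattern with a root that lies in exactly one piece. Let $b$ be the number of branches up to isomorphism.

**Constants.** For each $K$, let $c=K4^{(K+1)b}$, and let $r_K,\delta_K$ be given by Lemma 4.1 for $(K,c,h,\varepsilon/K)$. Define, also depending on $K$,
$$\tau_0=1,\quad \tau_{j+1}=\min\{\delta_K,\varepsilon/c\}\,\tau_j^h,\quad J=\lceil(K+1)b/\varepsilon\rceil,\quad \omega_K=\frac{\varepsilon\tau_J}{3bK^{2h}}.$$
Choose a non-increasing $f$ with $h^2K^2(K+1)^{2r_K}f(K)\le\omega_K$, and take $K_0$ from Theorem 5. Choose $d_0\ge\max\{1/\delta_K,h^2/\omega_K\}$ and $\delta\le\omega_K$ for all $K\le K_0$, with $\delta|\mathcal T|d_0^h\le\varepsilon$ as well.

If $d<d_0$, there are at most $\varepsilon n$ forbidden copies. Isolating one vertex of each creates no new copy and finishes the proof. So let $d\ge d_0$. Decompose $G$ and take $r=r_K$. By Lemma 4.2,
$$\text{each pattern with tree }T\in\mathcal T\text{ has at most }(\varepsilon\tau_J/b)\,nd^{|T|-1}\text{ pseudo-copies.}\tag{2}$$

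**Profiles.** Number the ports of each vertex with indices from $1$ to $K$. A pseudo-copy of a branch has *index* $0$ if its root piece is sparse. Otherwise its index is that of the port used at the root.

Let the profile $\Pi_j(v)$ be the set of pairs $(a,\sigma)$ such that the branch $\sigma$ has at least $\tau_jd^{|\sigma|-1}$ pseudo-copies of index $a$ rooted at $v$. These sets increase with $j$ and have size at most $(K+1)b$. So for some $j<J$, at most $\varepsilon n$ vertices have $\Pi_j(v)\ne\Pi_{j+1}(v)$. Fix this $j$.

Call $v$ *bad* if $\Pi_j(v)\ne\Pi_{j+1}(v)$, or if $\Pi_j(v)$ contains a branch whose tree is in $\mathcal T$. By (2), at most $2\varepsilon n$ vertices are bad.

Color each vertex $v$ by $(\Pi_j(v),\Pi_{j+1}(v))$. Color each port by its index and the color of its vertex. This makes $Q$ a $(K,c)$-system. Let $Q'$ be given by Lemma 4.1.

**The edited graph.** *Retain* a sparse edge if each endpoint has at least $\varepsilon d/c$ sparse edges of $G$ to vertices of the other endpoint's color. In the new graph $G'$, bad vertices are isolated. Two other vertices are adjacent if they form a retained sparse edge, or if some ports of theirs are adjacent in $Q'$.

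Isolating the bad vertices costs at most $2\varepsilon dn$. The leftover edges and the unretained sparse edges cost at most $\varepsilon dn$ each. By (D2) and (C2), so do the lost dense edges and the added edges. The total is at most $6\varepsilon dn$.

**The graph $G'$ is $\mathcal T$-free.** Suppose $G'$ contains an induced copy of some $T\in\mathcal T$, and identify $T$ with it. None of its vertices is bad. For each of its edges choose a reason: a retained sparse edge, or an edge of $Q'$.

Each edge of the first kind is a sparse piece. The connected components formed by the chosen edges of $Q'$ are the dense pieces. No component contains two ports of one vertex, since a path between them would project to a closed trail in $T$. So each dense piece is a subtree of $T$. It is induced in $Q'$ because $T$ is induced in $G'$. Distinct dense pieces use distinct ports at a shared vertex.

Root $T$ at a leaf. For a piece $F$, let $x_F$ be its top vertex. Let $a_F$ be $0$ if $F$ is sparse, and otherwise the index of its port at $x_F$. The *children* of $F$ are the pieces whose top vertex lies in $F-x_F$. Let $\sigma_F$ be the branch formed by $F$ and its descendants. We prove from the bottom up that
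$$(a_F,\sigma_F)\in\Pi_j(x_F).\tag{3}$$

First we find a vertex $y$ with the color of $x_F$ and many copies of $F$ rooted at $y$.

- If $F$ is sparse, take $y=x_F$. As the edge was retained, there are at least $\varepsilon d/c$ color-preserving sparse copies of $F$ at $y$.
- If $F$ is dense, (C3) gives $\delta_Kd^{|F|}$ induced copies in $Q$ that preserve cells and colors. They satisfy (P2) by (C1). A cell has at most $d$ ports, so at least $\delta_Kd^{|F|-1}$ of these copies share a top port. Let $y$ be its vertex.

Fix one of these copies and a child $F'$ of $F$. The image of $x_{F'}$ has the same profile as $x_{F'}$. By induction, it is the root of at least $\tau_jd^{|\sigma_{F'}|-1}$ pseudo-copies of $\sigma_{F'}$ of index $a_{F'}$. Choose one for each child. All port indices agree with those in $T$, so (P3) holds, and the result is a pseudo-copy of $\sigma_F$ of index $a_F$.

There are at most $h$ children, so we obtain at least $\tau_{j+1}d^{|\sigma_F|-1}$ such pseudo-copies rooted at $y$. Therefore
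$$(a_F,\sigma_F)\in\Pi_{j+1}(y)=\Pi_{j+1}(x_F)=\Pi_j(x_F),$$
which proves (3). For the top piece, (3) says that the root of $T$ is bad. This is a contradiction. ∎

## 5 Partitioning a Graph from a Vertex Sample

We turn to the structure behind Theorem 1. Throughout this section, let
$$D=10^5/\varepsilon^2,\qquad \gamma(\varepsilon)=\varepsilon^2/10^6,\qquad p=\min\{1,D/d\},$$
and let $S$ contain each vertex independently with probability $p$. Writing $\deg_S$ for degrees in $G[S]$, we have
$$\mathbb E\sum_{v\in S}\deg_S(v)^2\le(D^2+D)pn\le4D^2pn.\tag{4}$$
Given a partition of $S$, call a vertex of $S$ *exposed* if it has a neighbor in another part.

**Lemma 5.1.** *Let $\pi$ be a random partition of $S$, depending arbitrarily on $S$, into parts of size at most $k$. If the expected number of exposed vertices is at most $\gamma(\varepsilon)pn$, then $G$ has an $(\varepsilon,k)$-partition.*

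*Proof.* If $n\le d$, use a single part. If $d\le D$, then $S=V$ and some outcome of $\pi$ works. So assume $n>d>D$.

Generate $S$ as $S_1\cup S_2$, where $S_1$ and $S_2$ are independent samples with rates $p_1=10/(\varepsilon d)$ and $p_2=(p-p_1)/(1-p_1)\ge p/2$. Let $\phi(v)$ be the first neighbor of $v$ in $S_1$, if there is one. For a coloring $x:S_1\to\{0,1\}$, let $B_x$ be the set of edges $vw$ for which $\phi(v)$ and $\phi(w)$ are defined and have different colors. Let $Z$ be the sum of $\deg_S(v)$ over the exposed vertices. Consider four events.

1. *$|S_1|\le100n/(\varepsilon d)$.* This has probability at least $0.9$ by Markov's inequality.
2. *At most $\varepsilon dn/2$ edges have an endpoint where $\phi$ is undefined.* The expected number is at most $\sum_v\deg(v)e^{-p_1\deg(v)}\le n/(ep_1)$. So this has probability at least $0.9$.
3. *$Z\le\varepsilon Dpn/50$.* By (4) and Cauchy–Schwarz, $\mathbb EZ\le2D\sqrt{\gamma(\varepsilon)}\,pn$. So this has probability at least $0.9$.
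4. *For every $x$ with $|B_x|\ge\varepsilon dn/4$, the set $S_2$ spans at least $\varepsilon Dpn/32$ edges of $B_x$.* Condition on any $S_1$ satisfying event 1. By Proposition 2.2 and a union bound, the failure probability is at most
$$2^{100n/(\varepsilon d)}\exp\big(-\varepsilon Dn/(192d)\big)<0.1.$$

Fix an outcome in which all four hold. Group the vertices $v\in V$ by the part of $\pi$ that contains $\phi(v)$, and make the other vertices singletons. Each group has at most $kd$ vertices. Let $B$ be the set of edges between different groups with $\phi$ defined at both ends. By event 2, it suffices to show that $|B|\le\varepsilon dn/2$.

Suppose not. Coloring the parts of $\pi$ at random shows that some $x$ has $B_x\subseteq B$ and $|B_x|\ge\varepsilon dn/4$. If an edge $vw\in B_x$ lies inside $S_2$, then $\phi(v),v,w,\phi(w)$ is a walk in $G[S]$ between different parts of $\pi$. Hence $v$ or $w$ is exposed. Event 4 now gives $Z\ge\varepsilon Dpn/32$, contradicting event 3. ∎

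**Lemma 5.2.** *Let $\mathcal P$ be hereditary and hyperfinite in bounded degree, and let $\varepsilon,\zeta>0$. There are $k$ and a randomized procedure $\mathrm{Probe}(v)$ that may raise an alarm. Both $k$ and its expected number of queries are bounded in terms of $\mathcal P,\varepsilon,\zeta$. For uniformly random $v$:*

1. *If $G\in\mathcal P$, the alarm probability is at most $\zeta$.*
2. *For any $G$, if the alarm probability is at most $\gamma(\varepsilon)$, then $G$ has an $(\varepsilon,k)$-partition.*

*Proof.* Let $\Delta=\lceil16D^2/\zeta\rceil$, $\eta=\zeta/20$ and $k=k(\Delta,\eta)$. We partition $S$ by peeling. Initially, $U$ consists of the vertices of $S$ with $\deg_S\le\Delta$. A *candidate* is a nonempty connected set $Y\subseteq U$ with $|Y|\le k$ and at most $4\eta|Y|$ edges to $U\setminus Y$.

In each round, give the candidates independent uniform priorities. A candidate whose priority is smaller than those of all other candidates meeting it becomes a part and leaves $U$. After a constant number of rounds, all unassigned vertices become singletons. $\mathrm{Probe}(v)$ conditions on $v\in S$ and raises an alarm if $v$ is exposed.

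**Correctness.** The alarm probability is the expected number of exposed vertices divided by $pn$. So claim 2 is Lemma 5.1.

For claim 1, note that $G[U]\in\mathcal P$ in every round. It has a partition into connected sets of size at most $k$ with at most $\eta|U|$ crossing edges. The sets of this partition that are candidates cover at least half of $U$. Each candidate meets at most $L=L(\Delta,k)$ candidates, so it is chosen with probability at least $1/L$. Thus each round multiplies $\mathbb E|U|$ by at most $1-1/(2L)$. Use enough rounds that $\mathbb E|U|\le\eta pn/\Delta$ at the end.

By (4), in expectation at most $4D^2pn/\Delta$ edges touch vertices with $\deg_S>\Delta$. The chosen candidates cut at most $4\eta pn$ further edges in expectation, and the final $U$ spans at most $\eta pn$. Each cut edge exposes two vertices. So the alarm probability is at most $8D^2/\Delta+10\eta\le\zeta$.

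**Query complexity.** Whether $v$ is exposed depends only on the priorities and on a ball of constant radius around $v$ in $G[S]$. We generate this ball by breadth-first search.

To process a vertex, mark each of its slots with probability $p$ and read the marked ones. A vertex read in this way joins $S$, unless it is $v$ or is adjacent to a previously processed vertex. In those cases its membership was already decided. Pair queries detect this, and they also reveal all edges within the ball.

The membership of each vertex is decided once, so the distribution is exact. The search is dominated by a branching process of constant depth with binomial offspring of mean at most $D$. Its size has bounded second moment, which bounds the expected number of queries. ∎

Taking $\zeta=\gamma(\varepsilon)$ gives a structural consequence.

**Corollary 5.3.** *If $\mathcal P$ is hereditary and hyperfinite in bounded degree, then for every $\varepsilon$ there is $k$ such that, for all $d$, every member of $\mathcal P$ of maximum degree at most $d$ has an $(\varepsilon,k)$-partition.*

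## 6 Sublinear Algorithms for Hereditary Properties

### 6.1 Finding a Forbidden Subgraph

The procedure $\mathrm{Explore}_q(v)$ maps the complete $q$-ary tree of depth $q$ into $G$. The root goes to $v$. Each child goes to the content of an independent uniform slot of its parent's image, and an empty slot ends that branch. All pairs of reached vertices are then queried.

For uniform $v$, each node of the tree goes to any given vertex with probability at most $1/n$. Also, a connected $F$ with $|F|\le q$ is found with probability at least $t(F,G)$. To see this, fix a copy of a spanning tree of $F$ that contains the root. It is mapped onto each labeled induced copy of $F$ with probability $1/(nd^{|F|-1})$.

**Lemma 6.1.** *Let $\mathcal F$ be a family of connected graphs with at least two vertices each. For all $\varepsilon,k$ there are $h$ and $\delta>0$ such that the following holds. If $G$ has an $(\varepsilon/4,k)$-partition and is $\varepsilon$-far from $\mathcal F$-free, then $t(F,G)\ge\delta$ for some $F\in\mathcal F$ with $|F|\le h$.*

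*Proof.* Call a part $W$ *hard* if $G[W]$ cannot be made $\mathcal F$-free with at most $\varepsilon d|W|/4$ changes. We obtain an $\mathcal F$-free graph by deleting all crossing edges, repairing the parts that are not hard, and emptying the hard ones. So the hard parts cover more than $\varepsilon n$ vertices.

A hard part has $|W|>\varepsilon d/4$, since otherwise it could be emptied cheaply. It also needs more than $\varepsilon|W|^2/(4k)$ changes. Proposition 2.1 gives an $F\in\mathcal F$ of bounded size with at least $\delta'|W|(\varepsilon d/4)^{|F|-1}$ induced copies in $W$. Sum over the hard parts, and apply the pigeonhole principle to the finitely many possible $F$. ∎

The next lemma also allows disconnected forbidden graphs.

**Lemma 6.2.** *For every hereditary $\mathcal P$ and all $\varepsilon,k$ there is $q$ such that the following holds. Let $d\le n$ and let $G$ be $\varepsilon$-far from $\mathcal P$. Suppose that $G$ has an $(\varepsilon/4,k)$-partition, or that $\mathcal P$ is defined by finitely many forbidden forests. Then, with probability at least $0.9$, the vertices reached by $q$ independent runs of $\mathrm{Explore}_q$ from uniform roots induce a graph outside $\mathcal P$.*

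*Proof.* Otherwise take a counterexample $G_q$ for each $q$. Pass to a subsequence along which $n/d$ converges in $[1,\infty]$ and $t(F,G_q)$ converges for every connected $F$.

If $n/d$ stays bounded, then $G_q$ needs $\Omega(n^2)$ changes. By Proposition 2.1, the roots alone induce a graph outside $\mathcal P$ with probability tending to $1$. This is a contradiction.

Now suppose $n/d\to\infty$. Let $\mathcal F$ consist of the connected $F$ with $t(F,G_q)\to0$. It does not contain the one-vertex graph. We claim that every $\mathcal F$-free graph $H$ lies in $\mathcal P$.

Each component of $H$ has positive limiting density. Assign $M$ runs to each component, and in each run look only at a fixed spanning tree of that component. If $M$ is a large constant, all components are found with probability at least $0.99$ for large $q$. Two given nodes of different runs have equal or adjacent images with probability at most $(d+1)/n$, which tends to $0$. So for large $q$, the explored graph contains an induced $H$ with probability greater than $0.9$. It lies in $\mathcal P$ with probability greater than $0.1$. Both events occur for some outcome, and heredity gives $H\in\mathcal P$.

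Thus $G_q$ is $\varepsilon$-far from $\mathcal F$-free. In the first case of the lemma, this contradicts Lemma 6.1. In the second case, the claim shows that each forbidden forest has an induced subgraph in $\mathcal F$, which must be a tree. Let $\mathcal T$ contain one such tree for each forest. All $\mathcal T$-free graphs lie in $\mathcal P$, so Theorem 3 gives a contradiction. ∎

### 6.2 Graphs with a Degree Bound: Proofs of Theorems 1 and 2

> **Algorithm 1.** A tester for a hereditary $\mathcal P$ that is hyperfinite in bounded degree.
> 1. Let $\gamma=\gamma(\varepsilon/4)$. Take $k$ and Probe from Lemma 5.2 with parameters $\varepsilon/4$ and $\zeta=\gamma/2$.
> 2. Run Probe from $O(\gamma^{-2})$ uniform vertices. Reject if more than a $3\gamma/4$ fraction of the runs raise an alarm.
> 3. Run the exploration of Lemma 6.2 and query all pairs of reached vertices. Accept if and only if they induce a graph in $\mathcal P$.

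**Correctness.** A member of $\mathcal P$ passes step 2 with probability at least $0.9$ and always passes step 3. Now let $G$ be $\varepsilon$-far. If its alarm probability exceeds $\gamma$, step 2 rejects with probability at least $0.9$. Otherwise $G$ has an $(\varepsilon/4,k)$-partition, and step 3 rejects with probability at least $0.9$.

**Query complexity.** The expected number of queries is bounded in terms of $\mathcal P$ and $\varepsilon$. Stopping at ten times this bound adds at most $0.1$ to the error.

This proves the first statement of Theorem 1. Under the promise in its second statement, Corollary 5.3 supplies the partition, so step 3 alone is a one-sided tester for any hereditary property. By Lemma 6.2, step 3 alone also tests every property defined by finitely many forbidden forests. Together with Proposition A.1, this proves Theorem 2. ∎

### 6.3 General Graphs: Proof of Theorem 4

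Suppose $\mathcal P$ excludes $K_{1,s}$. We may assume that it contains the one-vertex graph. Its minimal forbidden graphs are then connected and have at least two vertices.

**Adjacent degrees are comparable.** Let $C=\lceil32s/\varepsilon\rceil$. Call an edge *unbalanced* if its ends $u,v$ can be ordered so that $\deg(u)\le\deg(v)/C$. In a member of $\mathcal P$, the neighbors $u$ of $v$ satisfying this inequality induce a graph with maximum degree at most $\deg(v)/C-1$ and no independent set of size $s$. So there are at most $s\deg(v)/C$ of them, and at most $\varepsilon m/16$ edges are unbalanced.

By sampling edges, the tester first distinguishes this from having more than $\varepsilon m/8$ unbalanced edges, and rejects in the latter case. Assume from now on that there are at most $\varepsilon m/8$.

**Degree classes.** Put $L=\lceil8/\varepsilon\rceil$ and $M=C^L$. For a shift $a\in\{0,\dots,L-1\}$, let $V_j$ contain the vertices with degree in $[d_j/M,d_j)$, where $d_j=C^{(j+1)L-a}$. A balanced edge joins different classes for at most one shift. So for some shift, at most $\varepsilon m/4$ edges join different classes. The tester tries every shift.

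Regard $G_j=G[V_j]$ as a graph with degree bound $d_j$. Its slots are simulated by treating neighbors outside $V_j$ as empty. The tester picks a random endpoint $v$ of a random edge and runs Explore from $v$ within its class. In the hyperfinite case it also runs Probe there. Conditioned on the class, the probability of each $v$ is within a factor $M$ of uniform.

**Correctness.** Let $G$ be $\varepsilon$-far, and take a shift with few crossing edges. Call a class *far* if $G_j$ is $\varepsilon'$-far from $\mathcal P$ with respect to $d_j$, where $\varepsilon'=\varepsilon/(8M)$. Repairing all other classes costs at most $\varepsilon'M\cdot2m=\varepsilon m/4$. Emptying a class costs at most half its degree sum. Hence the far classes have degree sum more than $\varepsilon m$, and $v$ lies in a far class with probability at least $\varepsilon/2$.

If $\mathcal P$ is defined by trees, Theorem 3 shows that Explore finds a forbidden tree with probability at least $\varepsilon\delta/(2M)$, for a constant $\delta>0$.

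In the hyperfinite case, put $\gamma=\gamma(\varepsilon'/4)$, and use Lemma 5.2 with parameters $\varepsilon'/4$ and $\zeta=\varepsilon\gamma/(8M^2)$. Each far class either has alarm probability above $\gamma$ or satisfies the hypotheses of Lemma 6.1. So either the overall alarm probability is at least $\varepsilon\gamma/(4M)$, or Explore finds a forbidden graph with probability at least $\varepsilon\delta/(4M)$.

For a member of $\mathcal P$ and any shift, no forbidden graph is ever found, and the alarm probability is at most $M\zeta=\varepsilon\gamma/(8M)$. Constantly many repetitions distinguish the cases. ∎

## References

- [ACV22] T. Abrishami, M. Chudnovsky, K. Vušković. Induced subgraphs and tree decompositions I. Even-hole-free graphs of bounded degree. *JCTB*, 2022.
- [AFKS00] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
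- [AKKR08] N. Alon, T. Kaufman, M. Krivelevich, D. Ron. Testing triangle-freeness in general graphs. *SIAM J. Discrete Math.*, 2008.
- [AS08] N. Alon, A. Shapira. A characterization of the (natural) graph properties testable with one-sided error. *SIAM J. Comput.*, 2008.
- [AW22] S. Assadi, C. Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. *ITCS*, 2022.
- [BHHS11] B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.
- [BSS10] I. Benjamini, O. Schramm, A. Shapira. Every minor-closed property of sparse graphs is testable. *Adv. Math.*, 2010.
- [CFZ14] D. Conlon, J. Fox, Y. Zhao. Extremal results in sparse pseudorandom graphs. *Adv. Math.*, 2014.
- [CS19] A. Czumaj, C. Sohler. A characterization of graph properties testable for general planar graphs with one-sided error. *FOCS*, 2019.
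- [ES63] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- [Fre18] P. E. Frenkel. Convergence of graphs with intermediate density. *Trans. AMS*, 2018.
- [FS02] U. Feige, G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 2002.
- [HKNO09] A. Hassidim, J. Kelner, H. Nguyen, K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.
- [HKP+17] J. Hladký, J. Komlós, D. Piguet, M. Simonovits, M. Stein, E. Szemerédi. The approximate Loebl–Komlós–Sós conjecture I: The sparse decomposition. *SIAM J. Discrete Math.*, 2017.
- [Jan90] S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1990.
- [KKR04] T. Kaufman, M. Krivelevich, D. Ron. Tight bounds for testing bipartiteness in general graphs. *SIAM J. Comput.*, 2004.
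- [KL24] T. Korhonen, D. Lokshtanov. Induced-minor-free graphs: Separator theorem, subexponential algorithms, and improved hardness of recognition. *SODA*, 2024.
- [LLNR26] O. Lachish, A. Levi, I. Newman, F. Reidl. A characterization of one-sided error testable graph properties in bounded degeneracy graphs. arXiv:2604.04466.
- [LT80] R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.
- [MTTV97] G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *JACM*, 1997.
- [NS13] I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 2013.
- [PY26] P. Peng, K. Yu. Testing induced-subgraph freeness in outerplanar graphs under the random-neighbor oracle. arXiv:2609.39656.

## A Impossibility Results

In both proofs, the vertex names and slot orders are uniformly random. It therefore suffices to consider a deterministic algorithm with a fixed number $q$ of queries. We use the existence of regular graphs of any degree with arbitrarily large girth. In particular, cubic graphs of girth at least $g$ exist on every even number of vertices above $2^{g+1}$ [ES63].

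**Proposition A.1.** *If $H$ contains a cycle, then $H$-freeness is not testable at every density, even on regular graphs.*

*Proof.* Let $H_0$ be a regular graph, of degree $a$ and on $c$ vertices, that contains $H$ as an induced subgraph. Let $G_{\rm no}$ be its $\ell$-fold Cartesian power, which is regular of degree $d=a\ell$. The axis-parallel lines are $dn/(ac)$ induced copies of $H_0$, and no two share a pair of vertices. So $G_{\rm no}$ is $\varepsilon$-far from $H$-free for $\varepsilon=1/(2ac)$.

Let $G_{\rm yes}$ be $d$-regular with girth greater than $\max\{|H|,4\}$. Take disjoint copies so that both graphs have the same order $n\ge d^2$. In both, any two vertices have at most $c$ common neighbors.

Consider an ideal oracle that answers each new neighbor query with a uniformly random unused name, and answers pair queries according to the forest built so far. A transcript of this oracle describes a forest $\Phi$ with at most $2q$ vertices, say with $e$ edges and $z$ components. Its probability is at most $(n-2q)^{-e}$.

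Greedy embedding shows that, in either real graph $G$,
$$\mathrm{ind}(\Phi,G)\ge\big(n-2q(d+1)\big)^z\big(d-2q(c+1)\big)^e.$$
The names in $\Phi$ land on an induced copy with probability at least $\mathrm{ind}(\Phi,G)/n^{z+e}$. The queried slots then match with probability at least $d^{-e}$. So, as $\ell\to\infty$, the transcript has real probability at least $(1-o(1))n^{-e}$. Both real transcript distributions thus approach the ideal one in total variation. ∎

**Proposition A.2.** *$P_5$-freeness is not testable with constantly many queries in general graphs, even with random-edge queries.*

*Proof.* Choose $q\ll r$, then $N\gg2^r$, and then $g>32N+1$. Given a cubic graph $B$, call its vertices *hubs*. For each edge of $B$, add $N$ new *connectors*, each adjacent to both ends of that edge.

For $G_{\rm no}$, take $B$ of girth at least $g$, and join all hubs at distance at most $r$ in $B$. For $G_{\rm yes}$, take $B$ on $3\cdot2^r-2$ vertices with girth at least $r/2$, and join all hubs. Hubs have the same degree in the two graphs. Take many disjoint copies of each, so that both have the same number $n_h$ of hubs. Then $m\le4Nn_h$. The graph $G_{\rm yes}$ is a disjoint union of split graphs, so it is $P_5$-free.

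**The graphs are indistinguishable.** Except with probability $O(q2^r/N)$, no neighbor or random-edge query returns an edge between two hubs. With probability close to $1$, each new name or random edge falls in a previously unvisited copy. The algorithm then stays within distance $q+1$ in $B$ of its starting points. In both graphs, such a region is a ball of the cubic tree with all hubs pairwise adjacent and $N$ connectors on each edge, and all degrees agree. So the two runs can be coupled to agree with probability close to $1$.

**The graph $G_{\rm no}$ is far.** Let $B$ now denote the union of all the cubic graphs underlying $G_{\rm no}$. Suppose a $P_5$-free graph $G'$ differs from $G_{\rm no}$ in at most $m/100$ pairs. Call an edge of $B$ *intact* if one of its connectors has an unchanged neighborhood. At most $2n_h/25$ edges are not intact.

From the graph of intact edges, repeatedly delete vertices of degree at most $1$, and call the result $B'$. The number of edges minus the number of vertices starts at $0.42\,n_h$ or more and never decreases. So $B'$ has at least $n_h/2$ vertices and minimum degree at least $2$.

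Every edge $vv'$ of $B'$ is an edge of $G'$. Otherwise, take an unchanged connector of $vv'$, and one of another edge of $B'$ at each of $v$ and $v'$. Together with $v$ and $v'$, these induce a $P_5$.

Next, no three vertices $v,v',v''$ of $B'$ induce a path in $G'$. Otherwise, choose edges of $B'$ at $v$ and at $v''$ that avoid $v'$. Neither is $vv''$, by the previous paragraph. Their unchanged connectors extend the path to an induced $P_5$.

Hence each component of $B'$ is a clique in $G'$. Each component contains a cycle of $B$, so it has at least $g$ vertices. Thus $G'$ has at least $n_h(g-1)/4>2m$ edges, a contradiction. ∎
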